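# Path-Matching Has No Small Matching Formulation

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that the weighted path-matching problem of Cunningham and Geelen has no linear reduction of polynomial size to weighted matching, even when both matroids are free. We give explicit instances on $9N$ vertices whose polytope, for large $N$, is not an affine image of any face of the perfect matching polytope of a graph with fewer than $2^{N^{1/100}}$ edges. The graph may be nonbipartite, and the map may have arbitrary real coefficients. The same bound holds for the total size of several such images whose convex hull is the polytope. As consequences we obtain the same lower bound for the intersection of a graphic matroid with a partition matroid, and a dichotomy for path-matching in terms of the graph induced by the nonterminal vertices.

## 1 Introduction

Let $G=(V,E)$ be a graph, let $T_1,T_2$ be disjoint stable sets of equal size, and put $R=V\setminus(T_1\cup T_2)$. A *perfect path-matching* $K$ partitions $V$ into paths from $T_1$ to $T_2$ with interiors in $R$, and single edges inside $R$. Its vector $\psi^K\in\mathbf R^E$ is 1 on the edges of the paths, 2 on the single edges inside $R$, and 0 elsewhere. We write $P(G,T_1,T_2)$ for the convex hull of these vectors. Cunningham and Geelen [2] described this polytope by linear inequalities and showed how to optimize over it in polynomial time, even with matroid constraints on $T_1$ and $T_2$. Algebraic and combinatorial algorithms came later; see Harvey [10], Iwata and Takazawa [12], and Takazawa [17].

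Many generalizations of matching turn out to be matching problems in a larger graph. This is true of $f$-factors, of $T$-joins, and of bidirected flows with small capacities [16]. Cunningham and Geelen regard perfect path-matching, with no matroids present, as a nontrivial generalization. Here we prove that it is, in the sense that their optimization theorem cannot be obtained from Edmonds' matching algorithm by any linear reduction of polynomial size.

### Matching formulations

A *matching formulation* of a polytope $P$ is a finite list of triples $(H_i,F_i,\pi_i)$ such that

$$P=\mathrm{conv}\Big(\bigcup_i\pi_i(F_i)\Big).$$

Here $H_i$ is a graph with at least one edge (parallel edges are allowed), $F_i$ is a nonempty face of its perfect matching polytope, and $\pi_i$ is an affine map. The *size* of the formulation is $\sum_i|E(H_i)|$.

Given a formulation, we can optimize over $P$ by solving one weighted matching problem in each $H_i$ and keeping the best answer. The classical reductions use one graph, built from local gadgets, and a map with small integer coefficients. We impose none of these restrictions. In particular, a perfect matching may be mapped to a fractional point of $P$.

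### The main theorem

Define $G_N$ as follows. The set $R$ induces $N$ disjoint triangles. Each $v\in R$ is joined to its own two terminals $v^+\in T_1$ and $v^-\in T_2$. Finally, every vertex of $T_1$ is joined to every vertex of $T_2$. Thus $G_N$ has $9N$ vertices. Put $P_N=P(G_N,T_1,T_2)$.

**Theorem 1.1** *For all sufficiently large $N$, every matching formulation of $P_N$ has size at least $2^{N^{1/100}}$.*

We have not optimized the exponent. Section 2 gives a formulation of size $O(3^NN^2)$. It also derives the next two results, the first of which identifies odd circuits in $G[R]$ as the only obstruction.

**Theorem 1.2** *Let $\mathcal C$ be a class of graphs closed under disjoint union.*

*(a) If every member of $\mathcal C$ is bipartite, then every nonempty $P(G,T_1,T_2)$ with $G[R]\in\mathcal C$ and $E\neq\emptyset$ has a matching formulation of size at most $2|E|$.*

*(b) Otherwise, for all large $N$, there is an instance with $O(N)$ vertices and $G[R]\in\mathcal C$ whose matching formulations all have size at least $2^{N^{1/100}}$.*

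**Theorem 1.3** *For all large $N$, there are a graphic matroid and a partition matroid on $9N^2+3N$ elements whose common basis polytope has $O(N^2)$ facets and no matching formulation of size less than $2^{N^{1/100}}$.*

These theorems concern linear reductions. They do not exclude algorithms that call a matching routine adaptively or that transform the weights nonlinearly.

### Earlier work

Fiorini and Pashkovich [7] proved exponential lower bounds for formulations by uncapacitated flows. They proposed comparing the expressive power of other modelling tools, matchings and polymatroid intersections among them. We use their ideas of making the projection nonnegative, turning valid equations into potentials, and counting the solutions compatible with a potential.

Grochow [8] observed that lower bounds on extension complexity apply to images of faces of the *bipartite* perfect matching polytope. By the theorem of Rothvoss [15], nonbipartite matching therefore has no small formulation by bipartite graphs. Neither [15] nor the rectangle-covering bounds of [6] can give Theorem 1.1, because $P_N$ has only $O(N^2)$ facets. Indeed, the matching polytopes that we allow can have exponentially larger extension complexity than $P_N$.

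There are also theorems excluding local matching gadgets, due to Gurjar, Korwar, Messner, Straub, and Thierauf [9] and to Kazda, Kolmogorov, and Rolínek [13]. Our local obstruction is a fractional form of the classical fact that the cycle matroid of $K_4$ is not base orderable; see Brualdi [1]. The work lies in showing that a small formulation must behave locally, although its odd-set inequalities may involve arbitrarily large parts of the graph.

## 2 Applications

We begin by describing $P_N$. As usual, $\delta(B)$ and $\gamma(B)$ denote the sets of edges with one end and with both ends in $B$.

### The triangle instances

A *triangle* always means a component of $G_N[R]$. An edge between $T_1$ and $T_2$ is a *wire*. For a vector $x$ and $v\in R$, let $a_v$ be the sum of $x$ over the wires at $v^-$, and let $b_v$ be the sum over the wires at $v^+$. We number the vertices of each triangle $1,2,3$, and so obtain vectors $a,b\in\mathbf R^3$ for each triangle.

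**Lemma 2.1** *A set of wires is the set of wires of a perfect path-matching of $G_N$ if and only if, in each triangle, $a$ and $b$ are $\{0,1\}$-vectors with the same sum, and this sum is even when $a=b$. The vector $\psi^K$ is an affine function of its wire coordinates. In particular, every $\psi^K$ is a vertex of $P_N$.*

**Proof:** Each terminal meets one edge of $K$. A path that enters a triangle from $T_1$ leaves it for $T_2$, so the sums agree. If $a=b$, then each $v$ with $a_v=0$ lies on the path $v^+vv^-$, and the other vertices must be matched to each other. This proves necessity, and the same description gives sufficiency when $a=b$.

If $a\ne b$, there is one vertex $u$ with $(a_u,b_u)=(1,0)$ and one vertex $v$ with $(a_v,b_v)=(0,1)$. Take a path from $u^+$ to $v^-$ through the triangle. It uses the third vertex if that vertex has values $(1,1)$; otherwise the third vertex gets its own path.

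The edges $vv^-$ and $vv^+$ have values $1-a_v$ and $1-b_v$. The degree equations are

$$a_1+b_1=x_{12}+x_{13},\qquad a_2+b_2=x_{12}+x_{23},\qquad a_3+b_3=x_{13}+x_{23},\tag{1}$$

and they determine the remaining coordinates. Thus projection to the wires is an affine isomorphism from $P_N$ to a $\{0,1\}$-polytope. ∎

### Matroid intersection

**Proof of Theorem 1.3 from Theorem 1.1:** The ground set consists of the edges of $G_N$ that meet $T_1$. A basis of the partition matroid has one edge at each vertex of $T_1$. The graphic matroid has one component for each triangle, on vertices $0,1,2,3$. In this component $vv^+$ joins $0$ to $v$, and every wire at $v^-$ joins the two vertices of $\{1,2,3\}\setminus\{v\}$.

The conditions of Lemma 2.1 say exactly that the chosen elements form a spanning tree of each component. So the common basis polytope is affinely isomorphic to $P_N$. By Edmonds' theorem [4] it is the intersection of the two basis polytopes. Each component has a bounded number of flats, so there are $O(N^2)$ facets. ∎

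**Remark** If a polynomial $f$ is a monotone projection of a polynomial $h$ with nonnegative coefficients, then the Newton polytope of $f$ is an affine image of a face of that of $h$ [8, Lemma 3.1]. Hence, for large $N$, the generating polynomial of these common bases is not a monotone projection of the perfect matching polynomial of $K_m$ unless $\binom m2\ge 2^{N^{1/100}}$.

### Odd circuits

**Proof of Theorem 1.2 from Theorem 1.1:** For (a) we use the construction in the proof of [2, Theorem 3.1]. Let $H$ be bipartite, with sides that are copies of $T_1\cup R$ and $T_2\cup R$. Join $u$ on the first side to $v$ on the second whenever $uv\in E$, and let $\pi$ add the copies of each edge. A perfect matching of $H$ partitions $V$ into directed paths from $T_1$ to $T_2$ and directed circuits in $R$, possibly of length two. Every $\psi^K$ arises in this way. Conversely, all the circuits are even, so the image of a perfect matching is the average of two path-matching vectors.

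For (b), let $G[R]$ consist of $N$ copies of a fixed nonbipartite member of $\mathcal C$. In each copy choose a shortest odd circuit, which has no chord, and three consecutive vertices $1,2,3$ on it. Attach terminals and wires to these vertices as in $G_N$. Give each vertex off the circuit two pendant terminals, one in each $T_i$; this forces it onto a path of its own.

The rest of the circuit is a path of odd length from $3$ to $1$. Along it the values of $\psi^K$ alternate between $\alpha$ and $2-\alpha$, beginning and ending with $\alpha$. Replacing this path by one edge of value $\alpha$ is an affine bijection onto the path-matching vectors of $G_N$. ∎

**Remark** In $G_N$, choose a vertex $v$ of each triangle and require that $vv^+$ be used. The construction in (a) then produces no directed triangle. Every perfect path-matching satisfies one of these $3^N$ requirements, so $P_N$ has a matching formulation of size $O(3^NN^2)$.

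## 3 Odd cuts

The rest of the paper proves Theorem 1.1. This section controls the odd cuts of the graphs $H_i$. Section 4 splits the difference of two perfect matchings recursively into sets with small boundaries. Section 5 shows that, for two suitable matchings, each of these sets satisfies the equations of almost every triangle, and deduces a contradiction.

Suppose that $N$ is large and that $P_N$ has a formulation of size less than $2^{N^{1/100}}$. Add an isolated edge to each $H_i$, so that each has at least four vertices. Put

$$k=\lceil N^{1/100}\rceil+2,\qquad\theta=k^6.$$

The graphs $H_i$, which we take to be disjoint, have fewer than $2^k$ edges in total.

### Variables and blossoms

For each triangle $g$ define $\beta_g=2-a_1-a_2-a_3$. The *variables* are the coordinates of the wires, the coordinates of the triangle edges, and the functions $\beta_g$. By Lemma 2.1, they are nonnegative on $P_N$. The *variables of $g$* are $\beta_g$, the three edges of $g$, and the wires at the terminals of $g$.

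For a vector $y$ indexed by the variables, define $A_gy\in\mathbf R^5$ as follows. The first three coordinates are the differences between the two sides of the equations (1), evaluated at $y$. The last two are

$$\sum_{v\in g}a_v-\sum_{v\in g}b_v\qquad\text{and}\qquad y_{\beta_g}+\sum_{v\in g}a_v .$$

The map $A_g$ is linear. If $M$ is a perfect matching in $F_i$, let $\xi(M)$ list the values of the variables at its image. Then $\xi(M)\ge0$ and $A_g\xi(M)=(0,0,0,0,2)$.

By Edmonds' theorem [3], the perfect matching polytope is defined by the degree equations, nonnegativity, and $x(\delta(B))\ge1$ for odd sets $B$. Apply Farkas' Lemma on $F_i$. For each variable $j$ we obtain numbers $r_j(f)\ge0$, a family $\mathcal B_j$ of odd sets, and numbers $z_{jB}>0$ such that

$$\xi_j(M)=\sum_{f\in M}r_j(f)+\sum_{B\in\mathcal B_j}z_{jB}\big(|M\cap\delta(B)|-1\big)\tag{2}$$

for all $M$ in $F_i$. (A nonnegative constant term can be absorbed into the edges at one vertex.) We fix these expressions for all $i$, and suppress the index $i$. The members of $\mathcal B_j$ are called *blossoms* of $j$, and of each triangle having $j$ as a variable.

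A set $B\subseteq V(H_i)$ *splits* a quadruple $(f_1,f_2,f_3,f_4)$ of edges of $H_i$ if $f_1,f_2\in\gamma(B)$ and $f_3,f_4$ have no end in $B$. Given disjoint sets $U_0,U_1$ of triangles, call a variable *frozen* if it is $\beta_g$ for some $g\in U_1$, or is a variable other than $\beta_g$ of some $g\in U_0$. The next proof is the usual sampling argument for $\varepsilon$-nets [11].

**Lemma 3.1** *We can choose $U_0,U_1$ with $|U_0\cup U_1|\le N/2$ so that every quadruple split by blossoms of more than $32k$ triangles is split by a blossom of a frozen variable.*

**Proof:** Independently put each triangle in $U_0$ with probability $1/8$, in $U_1$ with probability $1/8$, and otherwise in neither. A given quadruple violates the conclusion with probability at most $(7/8)^{32k}\le e^{-4k}$. There are at most $2^{4k}$ quadruples. By Markov's inequality, the size bound fails with probability at most $1/2$. ∎

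Fix such a choice, and call the triangles outside $U_0\cup U_1$ *free*. Let $\mathcal M_i$ be the set of perfect matchings in $F_i$ at which all frozen variables vanish. It is the vertex set of a face. We ignore those $i$ for which it is empty.

### The tree of tight cuts

We use the tight cut decomposition of Edmonds, Lovász, and Pulleyblank [5] and Lovász [14], applied to this face. Write $H=H_i$ and $\mathcal M=\mathcal M_i$. An edge is *live* if it lies in a member of $\mathcal M$. An odd set $B$ is *tight* if $|M\cap\delta(B)|=1$ for all $M\in\mathcal M$. By (2), blossoms of frozen variables are tight.

Fix a maximal cross-free family of partitions $\{B,V(H)\setminus B\}$ with $B$ tight. It includes all those with $|B|=1$. So it is represented by a tree whose leaves are the vertices of $H$ and whose edges correspond to the partitions. We call the inner nodes of this tree *pieces*, and its edges *points*. There are fewer than $2|V(H)|$ points.

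A live edge $f=uv$ determines a path from $u$ to $v$ in the tree. For each piece $J$ on this path, the pair $(f,J)$ is a *link* at $J$. Its *ends* are the two points of the path incident with $J$. The paths of any $M\in\mathcal M$ use each point exactly once. Thus the links of $M$ at $J$ form a perfect matching of the points at $J$.

Each point $t$ at $J$ separates an odd set $V(J,t)$ of leaves from $J$. For an odd set $B$, put

$$B_J=\{t\text{ at }J:\ |B\cap V(J,t)|\text{ is odd}\}.$$

Then $|B_J|$ is odd. A link at $J$ *crosses* $B_J$ if exactly one of its ends is in $B_J$. Let $c_M(B,J)$ be the number of links of $M$ that cross $B_J$. This number is odd.

**Lemma 3.2** *For each odd set $B$ there is a function $\rho_B\ge0$ on the live edges such that, for all $M\in\mathcal M$,*

$$|M\cap\delta(B)|-1=\sum_{f\in M}\rho_B(f)+\sum_J\big(c_M(B,J)-1\big).\tag{3}$$

*Moreover, let $(f,J)$ be a link with $\rho_B(f)=0$. If both its ends are in $B_J$, then $f\in\gamma(B)$. If neither is, then $f$ has no end in $B$.*

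**Proof:** Direct each edge of the tree towards the side containing an odd number of vertices of $B$. Then $B_J$ consists of the points directed away from $J$. The point at a leaf $v$ is directed towards $v$ exactly when $v\in B$.

Let $f$ have $d(f)$ links, of which $m(f)$ do not cross the corresponding set $B_J$. Then $m(f)$ counts the changes of direction along the path of $f$, and it is even exactly when $f\in\delta(B)$. Hence

$$\rho_B(f)=m(f)-1+|\{f\}\cap\delta(B)|\tag{4}$$

is nonnegative. The sum of $d(f)-m(f)$ over $M$ is $\sum_Jc_M(B,J)$. The sum of $d(f)-1$ over $M$ counts the points between two pieces, and so is one less than the number of pieces. These two facts give (3).

Suppose that $\rho_B(f)=0$ and $(f,J)$ does not cross $B_J$. Then $J$ is the only change of direction on the path. So the path is directed from $J$ towards both leaves if the ends of the link are in $B_J$, and from both leaves towards $J$ otherwise. ∎

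Call a quadruple *spread* if its edges have links at a common piece such that the first two links are disjoint and the last two are disjoint. Part (b) below is the standard description of the affine hull by tight cuts [5].

**Lemma 3.3** *(a) A spread quadruple is split by blossoms of at most $32k$ triangles.*

*(b) Suppose that a function $h$ on the live edges has the same sum on every $M\in\mathcal M$. Then there are numbers $y_t$ such that each $h(f)$ is the sum of $y_t$ over the points on the path of $f$.*

**Proof:** Let $B$ be tight. By (3), $\rho_B=0$, and $\bigcup_{t\in B_J}V(J,t)$ is tight for every $J$. This set crosses no member of our family. By maximality, either $B_J$ or its complement at $J$ is a single point, say $t_J$.

Suppose that $B$ splits a spread quadruple with common piece $J$. By Lemma 3.2, each of the first two links has an end in $B_J$, and each of the last two has an end outside $B_J$. Then both sides have at least two points, a contradiction. Now (a) follows from Lemma 3.1.

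The affine hull of a face is defined by the constraints that hold with equality throughout it. So, on the live edges, $h$ is a linear combination of incidence vectors of cuts $\delta(B)$ with $B$ tight. For such a set, (4) gives

$$|\{f\}\cap\delta(B)|=\big(d(f)-m(f)\big)-\big(d(f)-1\big).$$

The first term counts the pieces $J$ for which $t_J$ is on the path of $f$. The second counts the points of that path not incident with a leaf. Both have the required form. ∎

For a link $\lambda=(f,J)$, put $r_j(\lambda)=\big(r_j(f)+\sum_Bz_{jB}\rho_B(f)\big)/d(f)$. Combining (2) and (3), we get

$$\xi_j(M)=\sum_{\lambda\text{ of }M}r_j(\lambda)+\sum_{B\in\mathcal B_j}\sum_Jz_{jB}\big(c_M(B,J)-1\big)\qquad(M\in\mathcal M).\tag{5}$$

Every term on the right is nonnegative.

## 4 The difference of two matchings

Let $M,M'\in\mathcal M_i$. Form a graph $\Lambda$ whose vertices are the points. Its edges are the links of $M$, with sign $-1$, and the links of $M'$, with sign $+1$. A common link is taken twice. The links at each piece form disjoint circuits with alternating signs, possibly of length two. A point lies on at most two of these circuits. Since the pieces form a tree, these circuits are the blocks of $\Lambda$.

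### Clusters

A *boundary point* of a set $Z$ of links of $\Lambda$ is a point incident with a link in $Z$ and a link not in $Z$. We call $Z$ *thin* if it has at most $6k$ boundary points.

**Lemma 4.1** *The links of $\Lambda$ can be split recursively into two parts, down to single links, so that the recursion has depth at most $2k$ and every set that occurs is thin.*

**Proof:** The graph $\Lambda$ has a tree decomposition with bags of at most three points. Given $Z$ with $|Z|\ge2$, assign each link of $Z$ to a bag containing its ends. Choose a bag such that each branch at it receives at most $|Z|/2$ links. Regard each branch, and each link assigned to the chosen bag, as a class.

The classes can be grouped into two parts of size at most $2|Z|/3$. The two parts meet only in points of the chosen bag, so each gains at most three boundary points. Since $\Lambda$ has at most $2^{k+3}$ links, the depth is at most $\log_{3/2}2^{k+3}\le2k$. ∎

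We call the sets in this recursion, including the set of all links, *clusters*.

### Contributions

Fix a blossom $B$ and a piece $J$, and colour the points at $J$ according to membership in $B_J$. If a circuit at $J$ has crossing links, they cut it into monochromatic *runs*. A run is *short* if it has at most three points. Two links of opposite sign that bound a short run form a *close pair*.

Choose a maximal collection of disjoint close pairs, and call these pairs *cancelled*. Let $X(B,J)$ be the set of crossing links that remain; it has even size. For a set $Z$ of links define

$$Y_j(Z)=\sum_{\lambda\in Z}\mathrm{sgn}(\lambda)\,r_j(\lambda)+\sum_{B\in\mathcal B_j}\sum_Jz_{jB}\sum_{\lambda\in Z\cap X(B,J)}\mathrm{sgn}(\lambda).$$

The vector $Y(Z)$ is additive over disjoint unions. By (5), its value on the set of all links is $\xi(M')-\xi(M)$.

Call $Z$ *$j$-even* if $|Z\cap X(B,J)|$ is even for all $B\in\mathcal B_j$ and all $J$. Call $Z$ *closed* for a triangle $g$ if it is $j$-even for every variable $j$ of $g$, and $A_gY(Z)=0$. The set of all links is closed for every triangle. Both properties are preserved by disjoint unions, and by removing a subset with the same property.

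**Lemma 4.2** *Let $Z$ be $j$-even. If $\xi_j(M)=0$, then $Y_j(Z)\ge0$. If $\xi_j(M')=0$, then $Y_j(Z)\le0$.*

**Proof:** Suppose that $\xi_j(M)=0$. By (5), $r_j$ vanishes on the negative links, and each $X(B,J)$ with $B\in\mathcal B_j$ has at most one negative link. So the signs in any even subset of $X(B,J)$ have nonnegative sum. The other statement is symmetric. ∎

### Signatures

Let $Z$ be thin. From each boundary point, follow each circuit through it for six links in both directions. Call the links obtained *visible*; there are at most $144k$ of them.

The *signature* of $Z$ records the index $i$, the boundary points, the visible links with their signs, and which visible links belong to $Z$. There are $2^{O(k)}$ possible points and links. Hence only $2^{O(k^2)}$ signatures occur, over all choices of $i,M,M'$, and $Z$.

The following notions depend only on the signature.

- A variable $j$ is *exposed* if $r_j$ is positive on a visible link, or if two visible links of the same sign cross the same set $B_J$ with $B\in\mathcal B_j$. By (5), an exposed variable is positive at $M$ or at $M'$.
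- A triangle is *splitting* if one of its blossoms splits a spread quadruple of edges having visible links. By Lemma 3.3(a), there are at most $32k(144k)^4\le\theta$ splitting triangles.
- A triangle is *clean* if it is not splitting and has no exposed variable.

**Lemma 4.3** *Suppose that $g$ is clean for the signature of $Z$. Then $Z$ is $j$-even for every variable $j$ of $g$, and $A_gY(Z)$ is determined by the signature.*

**Proof:** Fix a variable $j$ of $g$, a blossom $B\in\mathcal B_j$, a piece $J$, and a circuit $Q$ at $J$ that has crossing links. A *break* is a point of $Q$ at which exactly one of the two links of $Q$ is in $Z$. Breaks are boundary points, and their number is even. Since $g$ is clean, at most one visible link of each sign crosses $B_J$.

**Claim 1** *If a short run contains a break, its two bounding links form a cancelled pair.*

These links are visible, so they have opposite signs and form a close pair. If the pair is not cancelled, then by maximality one of its links lies in another close pair. The other link of that pair is among the first six links from the break. It is therefore a third visible crossing link, which is impossible. This proves Claim 1.

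A *window* is a monochromatic path in $Q$ with four points and three visible links.

**Claim 2** *All windows have the same colour.*

Otherwise take the first and third links from a window inside $B_J$ and from a window outside $B_J$. Their edges form a spread quadruple. Since $j$ is not exposed, $\rho_B$ vanishes on these edges. By Lemma 3.2, $B$ splits the quadruple, although $g$ is clean. This proves Claim 2.

For any two-colouring of $Q$, the number of links of $Z\cap Q$ with differently coloured ends has the parity of the number of breaks of one colour. So it is even if all breaks have the same colour. Also, if $Z$ contains exactly one link of a close pair, then the short run between them contains a break. Finally, a break in a run that is not short lies in a window.

Suppose first that no short run contains a break. By Claim 2 all breaks have the same colour. No cancelled pair has exactly one link in $Z$. Hence $|Z\cap Q\cap X(B,J)|$ is even.

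Suppose next that a short run $S$ contains a break. Its bounding links $\lambda,\lambda'$ are cancelled. If $Q$ has no other crossing link, then $Q\cap X(B,J)$ is empty. Otherwise, since no third crossing link is visible, no other short run contains a break, and each run next to $S$ begins with a window. By Claim 2, all breaks outside $S$ have the colour opposite to that of $S$.

Now change the colour of $S$. This gives all breaks the same colour, and removes just $\lambda,\lambda'$ from the crossing links. No other cancelled pair has exactly one link in $Z$. So $|Z\cap Q\cap X(B,J)|$ is again even. We have shown that $Z$ is $j$-even.

For the second assertion, define a vector $\ell(\lambda)$ for each link $\lambda$ at each piece $J$ by

$$\ell_j(\lambda)=r_j(\lambda)+\sum\big(z_{jB}:B\in\mathcal B_j,\ \lambda\text{ crosses }B_J\big).$$

The difference between $Y_j(Z)$ and $\sum_{\lambda\in Z}\mathrm{sgn}(\lambda)\ell_j(\lambda)$ comes from the cancelled pairs with exactly one link in $Z$. For a variable of $g$, Claim 1 shows that these are all the close pairs with exactly one link in $Z$. Such a pair and its short run are visible, so the signature determines the difference.

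It remains to consider $\sum_{\lambda\in Z}\mathrm{sgn}(\lambda)A_g\ell(\lambda)$. By (5), the sum of $A_g\ell(\lambda)$ over the links of a member of $\mathcal M$ is constant. Apply Lemma 3.3(b) in each coordinate. We get vectors $y_t$ such that, for every live $f$, the sum of $A_g\ell(\lambda)$ over its links equals the sum of $y_t$ over its path.

Working along the path of $f$, we can therefore write

$$A_g\ell(\lambda)=\phi(\lambda,t)+\phi(\lambda,t')$$

for each link $\lambda$ with ends $t,t'$, so that the terms $\phi(\lambda,t)$ from the links of $f$ at a point $t$ add up to $y_t$. These vectors do not depend on $M$ or $M'$.

In the signed sum over $Z$, a point all of whose links are in $Z$ contributes $y_t-y_t=0$. Thus only boundary points contribute, and the signature determines their contributions. ∎

## 5 Proof of the main theorem

### A random background

Let $N'\ge N/2$ be the number of free triangles, and put $m=\lfloor N'/4\rfloor$. A *background* designates $m$ free triangles as *idle* and arranges $2m$ others into pairs of *partners*. The remaining free triangles, at least $N/8$ in number, are *reserved*. A matching $M\in\mathcal M_i$ *respects* the background if $\xi(M)$ has the following properties.

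- At an idle triangle $g$, every variable other than $\beta_g$ is zero.
- At a paired triangle $g$, $\beta_g$ is zero, and so is every wire that does not join a terminal of $g$ to a terminal of its partner.

**Lemma 5.1** *There is a background with the following property. Whenever $M,M'\in\mathcal M_i$ respect it and $Z$ is a thin set of their links, there is a number $c$ such that all but at most $4\theta$ free triangles $g$ are clean and satisfy $A_gY(Z)=(0,0,0,0,c)$.*

**Proof:** Fix a signature. Call a free triangle $g$ *regular, with value $c$,* if it is clean and $A_gY(Z)=(0,0,0,0,c)$. By Lemma 4.3, this depends only on the signature.

Suppose that the signature arises from two matchings that respect a background. By Lemmas 4.2 and 4.3, if a variable $j$ of a clean triangle vanishes at both matchings, then $Y_j(Z)=0$. We obtain two restrictions on the background.

(i) A free triangle $g$ that is neither regular nor splitting has a forbidden role. If $\beta_g$ is exposed, then $g$ cannot be paired. If another variable of $g$ is exposed, or if $g$ is clean but not regular, then $g$ cannot be idle.

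(ii) Regular partners $g,h$ have equal values. Indeed, evaluated at $Y(Z)$, the value of $g$ is
$$\sum_{v\in g}a_v=\sum_{v\in h}b_v=\sum_{v\in h}a_v,$$
which is the value of $h$.

Now suppose that the signature violates the conclusion of the lemma, and choose the background uniformly at random. We show that (i) and (ii) both hold with probability at most $(19/20)^\theta$. Note that $\theta=o(N)$.

If at least $\theta$ triangles have a forbidden role, reveal the roles of $\theta$ of them in turn. Each receives a forbidden role with conditional probability at least $1/5$, which gives the bound.

Otherwise all but at most $2\theta$ free triangles are regular. Let $c$ be a most frequent value. More than $2\theta$ regular triangles have other values, and each of those values occurs at most $N'/2$ times. Repeat the following step $\theta$ times: take an unrevealed regular triangle whose value is not $c$, and reveal its role and its partner, if it has one. It is paired with conditional probability at least $1/5$. In that case its partner is regular with a different value with probability at least $(N'/2-4\theta)/N'\ge1/4$. This gives the bound again.

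There are $2^{O(k^2)}$ signatures and $\theta=k^6$. So some background excludes all signatures that violate the conclusion. ∎

Fix this background.

**Lemma 5.2** *Suppose that $M,M'\in\mathcal M_i$ respect the background. Each cluster $Z$ is closed for all but at most $4\theta$ free triangles. If $|Z|=1$, then $Y(Z)$ vanishes on the variables of all but at most $4\theta$ free triangles.*

**Proof:** Let $Z=\{\lambda\}$; then $\lambda$ is visible. If $j$ is a variable of a clean triangle, then $r_j(\lambda)=0$ and $Z$ is $j$-even, so $Y_j(Z)=0$. This proves the second assertion, and shows that $c=0$ in Lemma 5.1 for single links.

Any other cluster is the disjoint union of two clusters. Since $12\theta<N'$, some free triangle is not an exception in Lemma 5.1 for any of the three. Hence the numbers $c$ add, and by induction they are all zero. By Lemma 4.3, a clean triangle $g$ with $A_gY(Z)=0$ is one for which $Z$ is closed. ∎

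### Two path-matchings

Let $L$ be the largest integer with $4\cdot3^{L-1}k\le N/8$. We use the Kautz digraph $\Gamma$. Its $4\cdot3^{L-1}$ vertices are the words of length $L$ over four letters in which consecutive letters differ. An arc deletes the first letter and appends a new last letter. There are no loops or parallel arcs, and a directed walk of given length at most $L$ is determined by its two ends.

All indegrees and outdegrees are 3. By Kőnig's theorem, we can colour the arcs $1,2,3$ so that one arc of each colour enters each vertex and one leaves it.

Place $k$ disjoint copies of $\Gamma$ on the reserved triangles. Associate a wire with each arc $gh$ as follows.

| Colour of $gh$ | End of the wire at $g$ | End of the wire at $h$ |
|:-:|:-:|:-:|
| 1 | $1^-$ | $2^+$ |
| 2 | $1^+$ | $2^-$ |
| 3 | $3^+$ | $3^-$ |

A copy is in *state I* if we use its wires of colour 1, and in *state II* if we use those of colours 2 and 3. By (1), each of its triangles then has the following values.

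| State | $a$ | $b$ | $x_{12}$ | $x_{13}$ | $x_{23}$ | $\beta$ |
|:-:|:-:|:-:|:-:|:-:|:-:|:-:|
| I | $(1,0,0)$ | $(0,1,0)$ | 1 | 0 | 0 | 1 |
| II | $(0,1,1)$ | $(1,0,1)$ | 0 | 1 | 1 | 0 |

At each triangle of $U_1$, use its own wires $1^+1^-$ and $2^+2^-$. For each pair of partners, join $1^+$ and $2^+$ of each to $1^-$ and $2^-$ of the other. Use no further wires.

By Lemma 2.1, each of the $2^k$ choices of states gives a vertex of $P_N$. This vertex is the image of a perfect matching in some $F_i$. That matching lies in $\mathcal M_i$ and respects the background. There are fewer than $2^k$ indices $i$, so two of these matchings belong to the same $\mathcal M_i$.

Name them $M,M'$ so that some copy of $\Gamma$ is in state I for $M$ and in state II for $M'$. From now on $\Gamma$ denotes this copy, and clusters refer to this pair of matchings.

### Cells

Let $g$ be a triangle of $\Gamma$ and $Z$ a cluster closed for $g$. The *cell* $(g,Z)$ consists of the links for which $Z$ is the smallest cluster that contains them and is closed for $g$. The cells of $g$ partition the links. Each is obtained from a closed cluster by removing disjoint closed subclusters, so each is closed for $g$.

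Let $gh$ be an arc of $\Gamma$ with wire $j$, and let $C=(g,Z)$ and $C'=(h,Z')$ be cells that intersect. Then $Z$ and $Z'$ are nested. The set $C\cap C'$ is the smaller of the two, with its maximal proper subclusters closed for $g$ or for $h$ removed. As $j$ is a variable of both triangles, $C\cap C'$ is $j$-even.

Draw an arc from $C$ to $C'$ with the colour of $gh$ and with weight $|Y_j(C\cap C')|$. By Lemma 4.2, the numbers $Y_j(C\cap C')$ are all nonpositive if $gh$ has colour 1, and all nonnegative otherwise. Hence the weights belonging to each arc of $\Gamma$ add up to 1.

For a cell $C$, let $p_c$ and $q_c$ be the total weights of colour $c$ entering and leaving $C$.

**Lemma 5.3** *Each cell satisfies $p_1+p_2+p_3=q_1+q_2+q_3$. Denote this sum by $w$, and put $\Delta=w-p_3-q_3$. Then $p_c\le w-\Delta/2$ and $q_c\le w-\Delta/2$ for $c=1,2,3$.*

**Proof:** Evaluated at $Y(C)$, the vectors of the triangle of $C$ are

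$$a=(-q_1,p_2,p_3),\qquad b=(q_2,-p_1,q_3).$$

Since $C$ is closed, their sums agree, which is the first assertion. The other four equations give

$$Y_\beta=p_1+q_1-w,\quad Y_{12}=p_2+q_2-w,\quad Y_{13}=w-p_2-q_1,\quad Y_{23}=w-p_1-q_2 .$$

By Lemma 4.2 and the table of states, the first two of these are nonpositive and the last two are nonnegative. Thus

$$p_c+q_d\le w\qquad(c,d\in\{1,2\}).$$

For $c\in\{1,2\}$ we get $\Delta\le q_1+q_2\le2(w-p_c)$. Also $\Delta\le w-p_3\le2(w-p_3)$. The bounds on $q_c$ follow by symmetry. ∎

**Proof of Theorem 1.1:** Discard the cells with $w=0$. By Lemma 5.2, at most $8\theta$ remaining cells have a given cluster $Z$. This is immediate if $|Z|=1$. Otherwise it holds because $(g,Z)$ is empty when both parts of $Z$ are closed for $g$. Therefore, for any cluster, at most

$$D=8\theta(2k+1)$$

remaining cells have a cluster containing it.

Consider the random walk on cells that follows arcs with probability proportional to their weights. By Lemma 5.3, the distribution proportional to $w$ is stationary. Let $C_0,\dots,C_L$ be a stationary walk.

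For each cell put $\eta=\max(\Delta,0)/(2w)$, so that $0\le\eta\le1/2$. Over the cells of one triangle, the numbers $w$ add up to 3 and the numbers $\Delta$ add up to 1. Hence

$$\mathbf E\,\eta(C_s)\ge1/6\qquad(0\le s\le L).\tag{6}$$

By Lemma 5.3, a step from $C$ goes to a prescribed triangle with probability at most $1-\eta(C)\le e^{-\eta(C)}$. Fix a directed walk $W$ of length $u$ in $\Gamma$, and let $I_W$ be the indicator of the event that the triangles of $C_0,\dots,C_u$ form $W$. Conditioning on one step at a time, we obtain

$$\mathbf E\Big[I_W\exp\sum_{s<u}\eta(C_s)\ \Big|\ C_0\Big]\le1.\tag{7}$$

Consecutive cells of the walk have nested clusters, and any two clusters are nested or disjoint. So the cluster of some $C_\tau$ contains those of all of $C_0,\dots,C_L$. Take the first such index $\tau$.

Given $C_0$, there are at most $D$ possibilities for the triangle of $C_\tau$. This triangle and $\tau$ determine the walk in $\Gamma$ up to time $\tau$. Summing (7) over these at most $(L+1)D$ walks gives

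$$\mathbf E\exp\sum_{s<\tau}\eta(C_s)\le(L+1)D.$$

By Jensen's inequality, $\mathbf E\sum_{s<\tau}\eta(C_s)\le\ln((L+1)D)$. The reversed walk follows entering arcs in proportion to their weights. So the same argument, starting from $C_L$ and using the bounds on $p_c$, gives the same estimate for $\mathbf E\sum_{s>\tau}\eta(C_s)$. Together with (6), these estimates yield

$$\frac{L+1}{6}\le\frac12+2\ln\big((L+1)D\big).$$

Now $L=(0.99-o(1))\log_3N$, so the left side exceeds $0.15\ln N$ for large $N$. Since $D=O(k^7)$, the right side is at most $(0.14+o(1))\ln N$. This contradiction proves the theorem. ∎
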